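# The cost of verifying stability of multicriteria minimin path problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the path problem with $n$ minimin criteria on an acyclic network, each criterion having a bounded number of different arc costs. Up to polynomial factors, time $2^{O(n)}$ suffices to find the Pareto front and to decide all five known stability types of the lexicographic set and three of those of the Pareto set. The remaining two types cost more unless FPT = W[1], even for costs in $\{0,1,2\}$. Under this assumption, local invariance of the Pareto set is decidable in time $2^{O(n^2)}$ but not $2^{o(n^2)}$. Its upper semicontinuity is decidable on series-parallel networks in time $2^{O(2^n)}$ but not $2^{2^{o(n)}}$, and on general acyclic networks it is not fixed-parameter tractable in $n$. Without any complexity assumption, we construct a network whose contribution to the Pareto front is reproduced by $3^n$ arcs, while reproducing its contribution to upper semicontinuity takes $2^{2^{\Omega(n)}}$ elements.

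**Keywords:** combinatorial optimization, minimin criteria, Pareto set, lexicographic set, stability types, lower bounds.

## 1. Introduction

The costs in an optimization model are seldom known exactly. It is therefore important to know whether small errors can change the set of optimal solutions, and how much work it takes to find this out.

In quantitative stability analysis, this work has long been compared with the work of solving the problem. For scalar min-sum and min-max 0-1 problems, the stability radius of an optimal solution is computable in polynomial time whenever the problem itself is polynomially solvable (Chakravarti and Wagelmans, 1998). Results in the converse direction are due to van Hoesel and Wagelmans (1999). Hladík (2012) proved that testing necessary efficiency in interval multiobjective linear programming is coNP-complete.

Qualitative analysis has mainly produced necessary and sufficient conditions. For minimin criteria, Emelichev and Kuzmin (2008) characterized upper semicontinuity of the Pareto set. Emelichev, Karelkina and Kuzmin (2012) characterized five stability types $S_1,\dots,S_5$ for both the Pareto and the lexicographic set. Conditions for wider classes of criteria were given by Kuzmin, Nikulin and Mäkelä (2017). Minimin criteria also occur in committee selection, where testing efficiency is coNP-complete (Aziz, Lang and Monnot, 2018).

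Emelichev et al. (2012) close by remarking that checking their conditions may cost as much as solving the problem, and they propose studying specially structured data. In this work we show how far that programme can go for paths in acyclic networks with a bounded number of cost values per criterion. Of the ten stability questions, eight can be answered in single-exponential time in the number $n$ of criteria, as can the problem itself. The other two cannot, unless FPT = W[1]. In the table, $m$ is the number of arcs and polynomial factors are omitted.

| Question | Sufficient time | Impossible unless FPT = W[1] |
|---|---|---|
| Lexicographic $S_1,\dots,S_5$ | $2^{O(n)}$ | |
| Pareto front; Pareto $S_2,S_3,S_5$ | $2^{O(n)}$ | |
| Pareto $S_4$ | $2^{O(n^2)}$ | $2^{o(n^2)}$ |
| Pareto $S_1$, series-parallel networks | $2^{O(2^n)}$ | $2^{2^{o(n)}}$ |
| Pareto $S_1$ | $2^{O(n)}m^n$ | any computable function of $n$ |

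We also prove that Pareto $S_1$-stability is $\Pi_2^p$-complete when $n$ is part of the input. Finally, we give an unconditional doubly exponential lower bound on the size of data that preserve this type of stability. We know of no earlier bounds of these kinds for the five stability types.

Such running-time bounds have usually been derived from the Exponential Time Hypothesis. We avoid it, since subexponential algorithms for satisfiability have recently been reported (see Kundu et al., 2026). The use of FPT ≠ W[1] in its place is discussed by Molter (2026). We borrow three further devices:

- encoding objects by a Sperner family, as in Foucaud et al. (2024);
- encoding cliques over a universe of logarithmic size (see Lin, 2019);
- reading a growing counter in two opposite directions, as in Lamport (1990).

## 2. Basic definitions and notations

Let $N_m=\{1,\dots,m\}$, let $T$ be a family of at least two nonempty subsets of $N_m$, called trajectories, and let $A=[a_{ij}]\in\mathbf R^{n\times m}$. The criteria to be minimized are
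$$f_i(t,A)=\min_{j\in t}a_{ij},\qquad i\in N_n .$$
We write $f=(f_1,\dots,f_n)$ and omit the unperturbed matrix $A$. Logarithms are binary.

A trajectory $t'$ *dominates* $t$ if $f(t')\le f(t)$ and $f(t')\ne f(t)$. The undominated, or *efficient*, trajectories form the Pareto set $P^n(A)$. Their values form the *front* $Y$. Put $L_0=T$, and let $L_i$ be the set of minimizers of $f_i$ on $L_{i-1}$. The lexicographic set is $L^n(A)=L_n$. The problems of finding the two sets are denoted by $Z_P^n(A)$ and $Z_L^n(A)$.

Let $M$ stand for $P$ or $L$. The problem $Z^n_M(A)$ has the stability type listed below if, for some $\varepsilon>0$, the corresponding condition holds over all $A'$ with $\max|a'_{ij}|<\varepsilon$:

- $S_1$: $M^n(A+A')\subseteq M^n(A)$;
- $S_2$: $M^n(A+A')\cap M^n(A)\neq\emptyset$;
- $S_3$: $M^n(A+A')\supseteq M^n(A)$;
- $S_4$: $M^n(A+A')=M^n(A)$;
- $S_5$: all the sets $M^n(A+A')$ have a common element.

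Put $N_i(t)=\{j\in t: a_{ij}=f_i(t)\}$. A vector $v\in N_1(t)\times\dots\times N_n(t)$ is a *marking* of $t$. A trajectory $t'$ *beats* $v$ if
$$\forall i\in N_n\ \big(v_i\in t'\ \vee\ f_i(t')<a_{iv_i}\big)\quad\text{and}\quad \exists i\in N_n\ \big(f_i(t')<a_{iv_i}\big).$$
This condition involves only $t'$ and $v$. It implies that $t'$ dominates $t$.

**Property 1** *For any $T$ and $A$ the following statements are equivalent:*

(i) *$Z_P^n(A)$ is $S_1$-stable;*

(ii) *every marking of every inefficient trajectory is beaten by some trajectory;*

(iii) *every such marking is beaten by an efficient trajectory.*

The equivalence of (i) and (iii) restates Theorem 1 of Emelichev et al. (2012). We include the short argument.

*Proof.* (i)⇒(iii). Let $v$ be a marking of an inefficient $t$. Let $A'$ lower each entry $a_{iv_i}$ by a small $\delta>0$. By (i), $t$ is dominated under $A+A'$ by some $t'\in P^n(A+A')\subseteq P^n(A)$. Thus $f_i(t',A+A')\le a_{iv_i}-\delta$ for all $i$, with at least one strict inequality. If $v_i\notin t'$, or if the $i$-th inequality is strict, then $f_i(t')<a_{iv_i}$. Hence $t'$ beats $v$.

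(iii)⇒(ii) is trivial.

(ii)⇒(i). A sufficiently small $A'$ preserves all strict inequalities between entries. Then a marking of an inefficient $t$ with respect to $A+A'$ is also a marking with respect to $A$. A trajectory that beats it dominates $t$ under $A+A'$. ∎

For $y\in Y$ put $E_i(y)=\bigcup\{N_i(t):f(t)=y\}$.

**Property 2** (Emelichev et al., 2012, Theorems 2, 3 and 5) *The problem $Z_P^n(A)$ is always $S_2$-stable. It is $S_3$-stable if and only if every efficient $t$ satisfies*
$$N_i(t)=E_i(f(t)),\qquad i\in N_n. \tag{1}$$
*It is $S_5$-stable if and only if some efficient $t$ satisfies (1).*

A *network* is an acyclic digraph, possibly with parallel arcs, in which every arc lies on a path from a given source to a given sink. In the *path problem*, $N_m$ is the set of arcs and $T$ is the set of source–sink paths. The input consists of the network and a rational matrix $A$.

A network is *series-parallel* if it is built from single arcs by series and parallel compositions. Such a decomposition can be found in polynomial time (Valdes et al., 1982). A matrix is *$K$-valued* if each row has at most $K$ different entries. Throughout, $K\ge3$ is a constant.

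The notation $O^*(\cdot)$ hides a fixed polynomial in the input length. An exponent $o(\varphi(n))$ means $\varphi(n)/\sigma(n)$ for some computable, nondecreasing, unbounded function $\sigma\ge1$.

**Property 3** *Suppose that a path is read arc by arc by a nondeterministic procedure with $r$ states and polynomial-time testable transitions. Then the states attainable at the sink, together with a path for each, can be found in time $O^*(r^{O(1)})$.*

Indeed, this is a reachability question on the pairs (vertex, state).

In the problem CLIQUE we ask whether a simple graph $G$ on $\nu$ vertices has $k$ pairwise adjacent vertices. The assumption FPT ≠ W[1] says that this cannot be decided in time $O^*(\varphi(k))$ for any computable $\varphi$ (Downey and Fellows, 1995). We may assume that $3\le k\le\nu$, that $\nu\ge4$, and that $G$ has an edge.

**Property 4** *Suppose that CLIQUE reduces in polynomial time to the complement of a decision problem with $n$ criteria, and let $\psi$ be computable. Each of the following implies FPT = W[1]:*

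(a) *$n\le\psi(k)$, and the problem is decidable in time $O^*(\varphi(n))$ for a computable $\varphi$;*

(b) *$n^2\le\psi(k)\log\nu$, and it is decidable in time $O^*(2^{o(n^2)})$;*

(c) *$n\le\psi(k)\log\log\nu$, and it is decidable in time $O^*(2^{2^{o(n)}})$.*

*Proof.* Part (a) is immediate. In (b) and (c), if $\sigma(n)\ge\psi(k)$, then the exponential factor is at most $\nu$. Otherwise $n$ is bounded by a computable function of $k$. ∎

All our constructions are *labelled networks*, defined as follows. The entries of $A$ lie in $\{0,1,2\}$. An arc $j$ *wins* row $i$ if $a_{ij}=0$, and *holds* row $i$ if $a_{ij}=1$. Entries that are not specified equal 2. Every path starts with the same arc $j_0$, which holds all rows.

Let $W(t)$ be the set of rows won by arcs of $t$. For $i\in W(t)$ we have $f_i(t)=0$, and $N_i(t)$ consists of the arcs of $t$ that win $i$. For the other rows $f_i(t)=1$, and $N_i(t)$ consists of the arcs of $t$ that hold $i$.

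**Property 5** *In a labelled network:*

(a) *$t'$ dominates $t$ if and only if $W(t')\supsetneq W(t)$;*

(b) *if $W(t')\ne W(t)$, and each arc of $t\setminus t'$ wins nothing and holds only rows of $W(t')$, then $t'$ beats every marking of $t$;*

(c) *if $W(t)=\emptyset$, then $t'$ beats a marking $v$ of $t$ if and only if $W(t')\neq\emptyset$ and $v_i\in t'$ for all $i\notin W(t')$.*

*Proof.* Parts (a) and (c) follow from the definitions. In (b) we have $W(t')\supsetneq W(t)$, which gives a strict inequality. If $v_i\notin t'$, then $v_i$ holds row $i$, and so $f_i(t')=0<a_{iv_i}$. ∎

To *name* $r\ge2$ objects means to introduce $2\lceil\log r\rceil$ new rows and to assign to the objects distinct $\lceil\log r\rceil$-element sets of these rows. Names are nonempty, and none contains another. Only $j_0$ holds name rows.

## 3. The problem with the Pareto principle of optimality

**Theorem 1** *For the path problem with a $K$-valued matrix:*

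(a) *the front can be found, and $S_3$- and $S_5$-stability decided, in time $O^*(2^{O(n)})$;*

(b) *$S_1$-stability can be decided in time $O^*(2^{O(n)}m^n)$;*

(c) *$S_4$-stability can be decided in time $O^*(2^{O(n^2)})$.*

Although $S_4$-stability includes $S_1$-stability, the factor $m^n$ is absent from (c). The reason is that an $S_3$-stable problem has few essentially different arcs.

*Proof.* (a) Apply Property 3, storing the componentwise minimum of the columns read so far. This gives $f(T)$ and then $Y$, both of size at most $K^n$. Recording in addition whether a given arc was used, we find the sets $E_i(y)$. For each $y\in Y$, a counter gives all values of $\sum_i|t\cap E_i(y)|$ over the paths with $f(t)=y$. Such a path satisfies (1) exactly when this sum equals $\sum_i|E_i(y)|$.

(b) For every $v\in N_m^n$, use Property 3 to test whether $v$ is a marking of an inefficient path and whether it is beaten. Then apply Property 1.

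(c) First test $S_3$-stability, and assume that it holds. Define the *$i$-signature* of an arc $j$ as the pair
$$\big(a_{ij},\ \{y\in Y: j\in E_i(y)\}\big).$$
By (1), an efficient path with value $y$ beats $v$ if and only if
$$\forall i\ \big(v_i\in E_i(y)\ \vee\ y_i<a_{iv_i}\big)\quad\text{and}\quad\exists i\ \big(y_i<a_{iv_i}\big). \tag{2}$$
This condition depends only on the $i$-signatures of the arcs $v_i$.

We claim that for each $i$ there are only $2^{O(n)}$ signatures. Fix their first component $c$. For each $y\in Y$ with $y_i=c$, choose a path $t_y$ with value $y$ and a marking of it. Deleting the marked arcs cuts $t_y$ into at most $n+1$ subpaths, which we call pieces. Altogether there are at most $r=(n+1)|Y|$ pieces and at most $r$ marked arcs. For a piece $\pi$ put $D(\pi)=\{j\in\pi:a_{ij}=c\}$.

Let $\pi$ be a piece of $t_y$. Suppose that an arc $j$ with $a_{ij}=c$ lies on some path between the ends of $\pi$. Substituting that path for $\pi$ gives a trajectory $t'$ containing all marked arcs of $t_y$. Hence $f(t')\le y$, and so $f(t')=y$. By (1), $j\in N_i(t')=N_i(t_y)$. Acyclicity now gives $j\in D(\pi)$.

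Consequently, for any pieces $\pi$ and $\pi'$, the set $D(\pi)\cap D(\pi')$ is an interval of $D(\pi')$ in the order along $\pi'$. Indeed, an arc of $\pi'$ between two common arcs lies on a path between the ends of $\pi$.

Thus, as $j$ runs along $D(\pi')$, the set $\{\pi:j\in D(\pi)\}$ changes at most $2r$ times. This set determines the signature of an unmarked arc $j$ with $a_{ij}=c$. So at most $r(2r+1)+r+1$ signatures have first component $c$, which proves the claim.

There are therefore $2^{O(n^2)}$ ways to prescribe an $i$-signature for every $i$. Keep those for which the vector $z$ of first components lies outside $Y$ and (2) fails for all $y\in Y$. For each of them, use Property 3 to look for a path with value $z$ that contains, for every $i$, an arc with the prescribed $i$-signature. By Property 1(iii), the problem is $S_1$-stable if and only if no such path is found. ∎

**Theorem 2** *Suppose that FPT ≠ W[1]. Then, for path problems with entries in $\{0,1,2\}$:*

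(a) *$S_1$-stability of $Z^n_P(A)$ cannot be decided in time $O^*(\varphi(n))$ for any computable $\varphi$;*

(b) *$S_4$-stability of $Z^n_P(A)$ cannot be decided in time $O^*(2^{o(n^2)})$.*

Thus the exponent in Theorem 1(c) has the right order. To prove this, we make a marking describe a $k$-clique using only $O(k^2\sqrt{\log\nu})$ criteria.

*Proof.* Let $(G,k)$ be an instance of CLIQUE. Take integers $b$ and $\ell$ with $b^\ell\ge\nu$, to be fixed at the end. Represent the vertices of $G$ by distinct words of length $\ell$ over the digits $0,\dots,b-1$. Let $\mathcal E$ be the set of concatenations $uu'$ over all ordered pairs of adjacent vertices.

Introduce digit variables $x_1,\dots,x_{k\ell}$, divided into $k$ groups of $\ell$. For a pair $e$ of groups, let $x^e$ be the word formed by their $2\ell$ variables in order. Then $G$ has a $k$-clique if and only if some assignment satisfies
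$$x^e\in\mathcal E\quad\text{for all pairs } e. \tag{3}$$

*The network.* Join in series the arc $j_0$, an arc $g_1$, one *block* for each pair $e$, an arc $g_2$, and one *register* for each variable. We call $g_1$ and $g_2$ the *gates*.

The register of $x_h$ consists of $b$ parallel two-arc paths, one for each digit $c$. The second arc of this path is denoted by $r(h,c)$.

The block of $e$ has $4\ell$ *layers*, which read the positions
$$1,2,\dots,2\ell,\ 2\ell,\dots,2,1$$
in this order. A layer $\lambda$ has an arc $(\lambda,w)$ for each $w\in\mathcal E$. All these arcs, over all layers, are vertex-disjoint. Auxiliary arcs lead

- from the entrance of the block to the tail of each $(\lambda,w)$ in its first layer;
- from the head of $(\lambda,w)$ to the tail of the arc with the same word $w$ in the next layer of the block;
- from the head of each $(\lambda,w)$ in its last layer to the exit of the block.

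Let layer $\lambda$ read position $p$, and let $x_{h(\lambda)}$ be the variable in position $p$ of $x^e$. For each digit $c$, use further auxiliary arcs to link the arcs $(\lambda,w)$ with $w_p=c$ into one directed path, in increasing lexicographic order of $w$. This path, if nonempty, is the *rail* $R(\lambda,c)$.

A path through a block thus uses exactly one rail in each layer, with at least one arc $(\lambda,w)$ on it. The words it meets never decrease.

Now add *shortcuts*. Each has a *kind*, which is either a layer or one of two symbols $\alpha,\beta$. For each rail $R(\lambda,c)$ add

- a *left* shortcut of kind $\lambda$ from the tail of $g_1$ to the first vertex of the rail;
- for every digit $c'\ne c$, a *right* shortcut of kind $\lambda$ from the last vertex of the rail to the tail of $r(h(\lambda),c')$.

Add also two left shortcuts of kinds $\alpha,\beta$ parallel to $g_1$, and two right shortcuts of kinds $\alpha,\beta$ parallel to $g_2$.

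The result is an acyclic network. Every trajectory contains exactly one arc among $g_1$ and the left shortcuts. It also contains exactly one among $g_2$ and the right shortcuts. If it has two shortcuts whose kind is the same layer, then its part between them is an entire rail.

Each shortcut *opens* some kinds on the opposite side:

| Kind of the shortcut | a layer $\lambda$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| A left shortcut opens | $\lambda,\alpha$ | $\alpha$ | $\beta$ |
| A right shortcut opens | $\lambda,\alpha$ | $\beta$ | $\alpha$ |

Every shortcut opens $\alpha$ or $\beta$. A left and a right shortcut open each other's kinds if and only if their kinds are the same layer.

*The matrix.* There are three sorts of rows.

1. *Data rows.* Each layer $\lambda$ has a row held by the arcs $(\lambda,w)$. Each variable $x_h$ has a row held by the arcs $r(h,c)$. A shortcut of kind $\lambda$ wins all data rows except those of $\lambda$ and $x_{h(\lambda)}$. A shortcut of kind $\alpha$ or $\beta$ wins all data rows.
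2. *Lock rows.* For each kind $\kappa$ there are rows $(1,\kappa)$ and $(2,\kappa)$, held by $g_1$ and $g_2$ respectively. A left shortcut of kind $\kappa$ wins $(1,\kappa')$ for all $\kappa'\ne\kappa$. It also wins $(2,\kappa')$ for all kinds $\kappa'$ that it opens. For right shortcuts, interchange 1 and 2.
3. *Name rows.* For part (a), name the kinds, and for part (b), name the individual shortcuts. Use separate rows for the two sides. Each shortcut wins the rows of the corresponding name.

Only shortcuts win rows. The rows won by a shortcut are determined by its side and its name.

*The problem is $S_1$-stable if and only if (3) has no solution.* We apply Property 1(ii), considering three cases for a trajectory $t$.

Case 1: $t$ has two shortcuts. If $W(t')\supseteq W(t)$, then $t'$ has shortcuts with the same two names, and so $W(t')=W(t)$. Hence $t$ is efficient.

Case 2: $t$ has one shortcut. This shortcut opens some $\kappa\in\{\alpha,\beta\}$. Replace the gate on the opposite side by the parallel shortcut of kind $\kappa$. The two shortcuts together win all rows held by that gate, and new name rows are won. By Property 5(b), every marking of $t$ is beaten. In particular, $t$ is inefficient.

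Case 3: $t$ has no shortcut. Then $W(t)=\emptyset$ and $t$ is inefficient. It remains to prove that some such $t$ has an unbeaten marking if and only if (3) has a solution.

Sufficiency. Let $x$ satisfy (3). Let $t$ follow the word $x^e$ through the block of each pair $e$, and let it use the arcs $r(h,x_h)$. Mark the data rows at the arcs $(\lambda,x^e)$ and $r(h,x_h)$, the lock rows at the gates, and the name rows at $j_0$.

Suppose that $t'$ beats this marking. By Property 5(c), $t'$ has a shortcut. It therefore omits the gate on that side and must win all lock rows of that gate. This requires a shortcut on the opposite side that opens the kind of the first one. By the same argument, the first shortcut opens the kind of the second.

So both kinds are the same layer $\lambda$. Hence $t'$ contains a rail $R(\lambda,c)$ and an arc $r(h(\lambda),c')$ with $c'\ne c$. The data rows of $\lambda$ and $x_{h(\lambda)}$ are not won, so $t'$ contains their marked arcs. This gives $c=x_{h(\lambda)}=c'$, a contradiction.

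Necessity. Let $v$ be an unbeaten marking of a trajectory $t$ without shortcuts. Define $x$ by $r(h,x_h)\in t$.

Suppose that $t$ uses a rail $R(\lambda,c)$ with $c\neq x_{h(\lambda)}$. Take a trajectory that enters this rail by its left shortcut and leaves it by the right shortcut to $r(h(\lambda),x_{h(\lambda)})$. It wins all rows except some name rows and the data rows of $\lambda$ and $x_{h(\lambda)}$. It contains every arc of $t$ that holds one of these rows. By Property 5(c) it beats $v$, a contradiction. Hence $t$ uses the rail $R(\lambda,x_{h(\lambda)})$ in every layer $\lambda$.

Fix a pair $e$, and choose one word met by $t$ in each layer of its block. We obtain words $w^1\le\dots\le w^{4\ell}$ of $\mathcal E$. For every $p\le2\ell$, both $w^p$ and $w^{4\ell+1-p}$ have the digit $x^e_p$ in position $p$.

We show by induction on $p$ that all the words $w^p,\dots,w^{4\ell+1-p}$ begin with $x^e_1\dots x^e_p$. By the induction hypothesis they all begin with $x^e_1\dots x^e_{p-1}$, so their $p$-th digits are nondecreasing. The first and the last of these digits equal $x^e_p$, and hence all of them do. For $p=2\ell$ we get $x^e=w^{2\ell}\in\mathcal E$. Thus (3) holds.

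*Part (a).* Take $\ell=1$ and $b=\nu$. The network has polynomial size and $n=O(k^2)$. Apply Property 4(a).

*Part (b).* We first check that, with individual names, the problem is always $S_3$-stable. The efficient trajectories are those of Case 1, and the value of such a trajectory $t$ determines its two shortcuts. These in turn determine every set $N_i(t)$:

- If row $i$ is won, then $N_i(t)$ consists of those of the two shortcuts that win it.
- If $i$ is a lock or name row that is not won, then $N_i(t)=\{j_0\}$.
- If the row of a layer $\lambda$ is not won, then both shortcuts have kind $\lambda$. So $N_i(t)$ consists of $j_0$ and all arcs $(\lambda,w)$ of the rail between them.
- If the row of $x_h$ is not won, then the right shortcut leads to some arc $r(h,c')$, and $N_i(t)=\{j_0,r(h,c')\}$.

So (1) holds, and the problem is $S_4$-stable if and only if $G$ has no $k$-clique.

Take $\ell=\lceil\sqrt{\log\nu}\,\rceil$ and $b=2^\ell$. There are $O(k^2\ell)$ data and lock rows. There are $O(k^2\ell b^2)$ shortcuts, and hence $O(\ell+\log k)$ name rows. The network has polynomial size and $n^2=O(k^4\log\nu)$. Apply Property 4(b). ∎

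We turn to series-parallel networks. Let $q\ge3$ be odd, with indices $s$ taken modulo $q$, and let $C$ be a finite set. For each $s$, let $O_s$ be a finite set of *options*, each option $o$ having a set $\Gamma_s(o)\subseteq C$. Let $\mathcal F_s$ be a nonempty family of subsets of $O_s$.

Call a tuple $(F_1,\dots,F_q)\in\mathcal F_1\times\dots\times\mathcal F_q$ *solvable* if there are options $o_s\in F_s$ with $\bigcup_s\Gamma_s(o_s)=C$.

**Lemma 1** *One can construct in polynomial time a labelled series-parallel network with*
$$n=|C|+\sum_{s=1}^q\big(4+2\lceil\log(|O_s|+2)\rceil\big)$$
*criteria such that $Z^n_P(A)$ is $S_1$-stable if and only if all tuples are solvable.*

*Proof.* Join $j_0$ and $q$ *stages* in series. Stage $s$ has one parallel branch for each $F\in\mathcal F_s$. This branch is an *entry arc* followed by a bundle of parallel arcs. The bundle contains a *gate*, one arc of kind $\alpha$, one of kind $\beta$, and one of kind $\rho$ for each option $o\in F$.

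There is a row for each element of $C$. Stage $s$ also has a *selector row*, three lock rows $(s,\alpha),(s,\beta),(s,\rho)$, and rows naming the elements of $O_s\cup\{\alpha,\beta\}$.

The entry arcs of a stage hold its selector row. Its gates hold its lock rows and the rows of $C$. An arc of kind $\kappa$ in stage $s$ wins its name, the two rows $(s,\kappa')$ with $\kappa'\ne\kappa$, and the following rows:

| Arc | Lock rows of the next stage | Rows of $C$ |
|---|---|---|
| kind $\alpha$ | $(s+1,\beta)$ | all |
| kind $\beta$ | $(s+1,\alpha)$ | all |
| kind $\rho$, option $o$ | $(s+1,\rho),\ (s+1,\alpha)$ | $\Gamma_s(o)$ |

Again we apply Property 1(ii) to a trajectory $t$.

Case 1: $t$ has no gate. Any $t'$ with $W(t')\supseteq W(t)$ has the same name as $t$ in each stage, so $W(t')=W(t)$. Hence $t$ is efficient.

Case 2: $t$ has gates in some but not all stages. Choose $s$ such that $t$ has a gate in stage $s$ but not in stage $s-1$. Then $t$ wins $(s,\kappa)$ for some $\kappa\in\{\alpha,\beta\}$. Replace the gate of stage $s$ by the parallel arc of kind $\kappa$. By Property 5(b), the new trajectory beats every marking of $t$.

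Case 3: $t$ has gates in all stages. Then $W(t)=\emptyset$ and $t$ is inefficient. Such trajectories correspond to the tuples $(F_1,\dots,F_q)$.

If the tuple is solvable, replace the gates by the arcs of options that cover $C$. All lock rows and all rows of $C$ are then won. By Property 5(b), every marking of $t$ is beaten.

Conversely, mark the selector rows at the entry arcs, the lock rows at the gates, the rows of $C$ at the first gate, and the name rows at $j_0$. Suppose that $t'$ beats this marking. Selector rows are never won, so $t'$ uses the same branches as $t$.

In some stage $s$, the trajectory $t'$ omits the gate and uses an arc of some kind $\kappa$. It must then win $(s,\kappa)$, which is possible only in stage $s-1$. Continuing around the cycle, we see that $t'$ has no gates.

Moreover, kind $\rho$ in stage $s$ forces kind $\rho$ in stage $s-1$. If kind $\rho$ did not occur at all, the kinds $\alpha$ and $\beta$ would alternate around the cycle, which is impossible for odd $q$. Thus $t'$ uses an option in every stage. Since it must win all rows of $C$, the tuple is solvable. ∎

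**Lemma 2** *Let $O_1=\dots=O_q=U$, where $|U|\ge2$, and put $d=\lceil\log|U|\rceil$. The sets $C$ and $\Gamma_s(u)$ can be chosen so that a tuple is solvable if and only if $F_1\cap\dots\cap F_q\ne\emptyset$. The network of Lemma 1 then has $n\le q(4d+6)$ criteria, with equality if $|U|=2^d$.*

*Proof.* Choose distinct $d$-element sets $X_u\subset N_{2d}$ for $u\in U$. Put $C=N_q\times N_{2d}$ and
$$\Gamma_s(u)=\big(\{s\}\times(N_{2d}\setminus X_u)\big)\cup\big(\{s+1\}\times X_u\big).$$
Options $u_1,\dots,u_q$ cover $\{s\}\times N_{2d}$ if and only if $X_{u_s}\subseteq X_{u_{s-1}}$, that is, $u_s=u_{s-1}$. The count of criteria follows from Lemma 1. ∎

**Theorem 3** *On series-parallel networks with $K$-valued matrices, $S_1$-stability of $Z_P^n(A)$ can be decided in time $O^*(2^{O(2^n)})$. Unless FPT = W[1], it cannot be decided in time $O^*(2^{2^{o(n)}})$, even for entries in $\{0,1,2\}$.*

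So the series-parallel structure removes the factor $m^n$, but at a doubly exponential price.

*Proof.* Upper bound. We treat each of the at most $K^n$ vectors $y\in f(T)\setminus Y$ separately.

Let $H$ be a subnetwork in the decomposition. A *partial marking* in $H$ consists of a source–sink path $t$ of $H$ with $f(t)\ge y$, a set $I\subseteq N_n$, and arcs $v_i\in t$ with $a_{iv_i}=y_i$ for $i\in I$.

Relative to these arcs, the *trace* of a source–sink path $t'$ of $H$ is the following subset of $\{0\}\cup N_n$. It contains $i\in N_n$ if $f_i(t')<y_i$, or if $i\in I$ and $v_i\in t'$. It contains 0 if $f_i(t')<y_i$ for some $i$.

The *type* of the partial marking is $(I,\Phi)$, where $\Phi$ is the set of all traces. There are at most $2^n2^{2^{n+1}}$ types. Let $\Phi^0(H)$ be the set of traces when no arcs are marked. It is found by Property 3.

The types occurring in a single arc are listed directly. Those occurring in a series composition of $H_1$ and $H_2$ are exactly
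$$\big(I_1\cup I_2,\ \{X_1\cup X_2:X_1\in\Phi_1,\ X_2\in\Phi_2\}\big),$$
where $(I_1,\Phi_1)$ occurs in $H_1$, $(I_2,\Phi_2)$ occurs in $H_2$, and $I_1\cap I_2=\emptyset$. Those occurring in a parallel composition are exactly the pairs $(I_1,\Phi_1\cup\Phi^0(H_2))$ and $(I_2,\Phi_2\cup\Phi^0(H_1))$.

Hence all types of the whole network are found in the stated time. A path with value $y$ has an unbeaten marking if and only if some type $(N_n,\Phi)$ with $\{0\}\cup N_n\notin\Phi$ occurs.

Lower bound. Given $(G,k)$, represent the vertices by distinct binary words of length $\lceil\log\nu\rceil$. Let $U$ consist of the quadruples $(e,e',i,p)$, where $e\ne e'$ are two-element subsets of $N_k$, $i\in e\cap e'$, and $p$ is a bit position.

Create a stage for each two-element set $e\subseteq N_k$. For each map $\phi$ that sends the elements of $e$ to two adjacent vertices, put into $\mathcal F_e$ the set
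$$F(e,\phi)=U\setminus\Big(\{(e,e',i,p):\phi(i)_p=1\}\cup\{(e',e,i,p):\phi(i)_p=0\}\Big).$$
If the number of stages is even, add one more with the family $\{U\}$.

Choose a map $\phi_e$ for every $e$. A quadruple $(e,e',i,p)$ belongs to all the corresponding sets if and only if $\phi_e(i)_p=0$ and $\phi_{e'}(i)_p=1$. The intersection is therefore empty exactly when the maps agree on common elements, that is, when they describe a $k$-clique.

By Lemmas 1 and 2, we obtain in polynomial time a problem that is $S_1$-stable if and only if $G$ has no $k$-clique. Since $|U|\le k^3\lceil\log\nu\rceil$, we have $n=O(k^2(\log k+\log\log\nu))$. Apply Property 4(c). ∎

## 4. The problem with the lexicographic principle of optimality

We use Theorems 6–8 of Emelichev et al. (2012), which state the following about $Z_L^n(A)$.

- Each of $S_1$- and $S_2$-stability is equivalent to this condition: for every $t\in L_1$, with $q=\max\{i:t\in L_i\}$, and for every $v\in N_1(t)\times\dots\times N_q(t)$, there is $t^*\in L_n$ with $v_i\in N_i(t^*)$ for all $i\le q$.
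- Each of $S_3$- and $S_4$-stability holds if and only if every $t\in L_n$ satisfies
$$N_i(t)\supseteq N_i(t')\quad\text{for all } i\in N_n,\ t'\in L_i. \tag{4}$$
- $S_5$-stability holds if and only if some $t\in L_n$ satisfies (4).

The first condition has the same form as Property 1(iii), but it can be simplified. Let $y$ be the common value of the trajectories in $L_n$, and put $B_i=\{j:a_{ij}=y_i\}$. Induction on $q$ shows that
$$t\in L_q\iff t\cap B_i\neq\emptyset\ \text{ for all } i\le q. \tag{5}$$
In that case $N_i(t)=t\cap B_i$ for $i\le q$.

A *choice of length $q$* is a vector in $B_1\times\dots\times B_q$ whose components lie in a common trajectory.

**Theorem 4** *For any $T$ and $A$, the problem $Z_L^n(A)$ is $S_1$-stable if and only if every choice of length $q$, $1\le q<n$, extends to a choice of length $q+1$.*

In other words, picking compatible elements of $B_1,B_2,\dots$ one at a time must never lead to a dead end.

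*Proof.* Necessity. Let a choice $v$ of length $q$ lie in a trajectory $t$. By (5), $t\in L_q$. If $t\in L_{q+1}$, then $v$ extends inside $t$. Otherwise the quoted condition gives a trajectory $t^*\in L_n$ containing $v$, and $t^*$ meets $B_{q+1}$.

Sufficiency. Every vector $v$ in the quoted condition is a choice. Extend it step by step to length $n$. By (5), a trajectory containing the extended choice can serve as $t^*$. ∎

**Theorem 5** *For the path problem with an arbitrary rational matrix, a lexicographic optimum can be found, and all five stability types of $Z_L^n(A)$ decided, in time $O^*(2^{O(n)})$.*

*Proof.* By (5), $y_{q+1}$ is the least entry $a_{q+1,j}$ over the arcs $j$ that lie on a path meeting $B_1,\dots,B_q$. Apply Property 3, storing the set of indices $i$ for which $B_i$ has been met. This gives $y$, an optimal path, and the set
$$B^*=\bigcup_{i\in N_n}\ \bigcup_{t'\in L_i}N_i(t').$$
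A path $t\in L_n$ satisfies (4) if and only if $t\supseteq B^*$. Adding a counter for $|t\cap B^*|$ decides $S_3$-, $S_4$- and $S_5$-stability.

For $S_1$- and $S_2$-stability, write $j\preceq j'$ if $j=j'$ or $j$ precedes $j'$ on some path. Adjoin a least element $\bot$ and a greatest element $\top$. A set of arcs lies in a trajectory if and only if it is a chain in this order.

Hence a non-extendable choice of length $q$ exists if and only if there are a permutation $\pi$ of $N_q$ and a sequence
$$\bot=u_0\preceq u_1\preceq\dots\preceq u_q\preceq u_{q+1}=\top,\qquad u_r\in B_{\pi(r)}\ \ (r\in N_q),$$
such that no $j\in B_{q+1}$ satisfies $u_r\preceq j\preceq u_{r+1}$ for any $r$. This condition concerns only consecutive terms. It is decided by dynamic programming over the pairs $(u_r,\{\pi(1),\dots,\pi(r)\})$. Apply Theorem 4. ∎

## 5. Corollaries

**Corollary 1** *Deciding $S_1$-stability of $Z_P^n(A)$ for path problems is $\Pi_2^p$-complete, even on series-parallel networks with entries in $\{0,1,2\}$. In contrast, polynomial time with an NP oracle suffices to find an efficient path, to test a path for efficiency, and to decide all five stability types of $Z_L^n(A)$.*

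*Proof.* Property 1(ii) says that for every path $t$, every path dominating $t$ and every marking of $t$, there is a path beating the marking. This proves membership in $\Pi_2^p$.

For hardness, take a formula $\forall x\,\exists z\,\Psi(x,z)$ with $\Psi$ in conjunctive normal form. Deciding its truth is $\Pi_2^p$-complete (Wrathall, 1976). Add unused variables to make their number odd and at least 3.

In Lemma 1, let $C$ be the set of clauses, and use one stage for each variable. Its options are its two literals, and $\Gamma_s(o)$ is the set of clauses containing $o$. For a universal variable, $\mathcal F_s$ consists of the two singletons. For an existential variable, $\mathcal F_s=\{O_s\}$. All tuples are solvable if and only if the formula is true.

Finally, inefficiency of a path is in NP, and a lexicographic optimum is efficient. The proof of Theorem 5 asks polynomially many questions, each about the existence of a path or a chain with a polynomially checkable property. ∎

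Theorems 1, 2(a) and 5 immediately give the next statement.

**Corollary 2** *Suppose that FPT ≠ W[1] and that $\varphi$ is computable. Then Pareto $S_1$-stability of $K$-valued path problems cannot be decided in time $O^*(\varphi(n))$, even with an oracle that returns the front and answers the other nine stability questions for $K$-valued path problems with at most $\varphi(n)$ criteria.*

**Corollary 3** *Both lower bounds of Theorem 2, under the same assumption, and the $\Pi_2^p$-hardness in Corollary 1 also hold for the assignment problem, where $T$ is the set of perfect matchings of a given bipartite multigraph.*

*Proof.* Given a labelled network, take a left copy $u'$ of every vertex except the sink, and a right copy $u''$ of every vertex except the source. Replace each arc $(u,w)$ by an edge $u'w''$ with the same column. For every internal vertex $u$, add an edge $u'u''$ whose entries all equal 2.

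By acyclicity, perfect matchings correspond bijectively to source–sink paths. The added edges never attain a minimum, so $f(t)$ and the sets $N_i(t)$ are unchanged. By Properties 1 and 2, so are the stability types. ∎

## 6. An example

A natural way to simplify a problem is to replace a part of the network by a smaller one. For the front this is always possible. A subnetwork $H$ with entries in $\{0,1,2\}$ can be replaced by at most $3^n$ parallel arcs, one for each value of a path of $H$. The front of every series composition with $H$ then stays the same. We show, without any complexity assumption, that $S_1$-stability permits no such reduction.

**Example 1** Let $d\ge1$ and $|U|=2^d$. For $V\subseteq U$, apply Lemmas 1 and 2 with $q=3$ and
$$\mathcal F_1=\{F\subseteq U:|F|=2^{d-1}\},\qquad\mathcal F_2=\{V\},\qquad\mathcal F_3=\{U\}.$$
Use the same names and sets $X_u$ for all $V$. There are $n=12d+18$ criteria.

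Let $H_d$ be the first stage, which does not depend on $V$. Let $G_V$ be the series composition of $j_0$ and the other two stages. It is a subnetwork of $G_U$, which has $2^{d+1}+9$ arcs.

The composition of $H_d$ and $G_V$ is $S_1$-stable if and only if $V$ meets every set of $\mathcal F_1$. This holds if and only if $|V|>2^{d-1}$.

Consider any nonempty family $T'$ of subsets of a new $m'$-element set, with any real $n\times m'$ cost matrix. For $V\subseteq U$, form the Pareto problem with the trajectories
$$T_V=\{t'\cup g:\ t'\in T',\ g\text{ a source–sink path of }G_V\}.$$
Call $T'$ with its matrix a *substitute* for $H_d$ if, for every $V$, this problem is $S_1$-stable exactly when the composition of $H_d$ and $G_V$ is.

**Theorem 6** *Every substitute for $H_d$ has*
$$m'\ \ge\ 2^{\,2^{d-1}/n}-2^{d+1}-9$$
*elements. As $d\to\infty$, this bound is $2^{2^{\,n/12-O(\log n)}}$.*

The substitute need not be a network, and it may use arbitrarily many cost values.

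*Proof.* We use a fooling-set argument, as in communication complexity (Kushilevitz and Nisan, 1997).

For each $V$ of size $2^{d-1}$, the problem on $T_V$ is not $S_1$-stable. By Property 1, it has an inefficient trajectory $t_V$ with a marking $v_V$ that no member of $T_V$ beats.

Suppose that $v_V=v_{V'}$ for two different sets of this size. A path uses at most one option in the second stage, so $T_{V\cup V'}=T_V\cup T_{V'}$. In this family $t_V$ is still inefficient, and no trajectory beats $v_V$. Hence the problem on $T_{V\cup V'}$ is not $S_1$-stable. This contradicts $|V\cup V'|>2^{d-1}$.

So the markings $v_V$ are all different. Each of their $n$ components is one of the $m'$ new elements or an arc of $G_U$. Therefore
$$(m'+2^{d+1}+9)^n\ \ge\ \binom{2^d}{2^{d-1}}\ \ge\ 2^{2^{d-1}}.\qquad∎$$

## 7. Conclusions

The known $S_1$-stability conditions for the Pareto and the lexicographic minimin problem look alike, but their costs on acyclic networks are very different. The lexicographic condition reduces to one-step extensions and is decidable in single-exponential time in $n$. The Pareto condition is $\Pi_2^p$-complete. Unless FPT = W[1], it is not fixed-parameter tractable, and it remains doubly exponential on series-parallel networks. Under the same assumption, and with boundedly many cost values, Pareto $S_4$-stability lies in between, with an exponent of order $n^2$.

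Three questions remain open. Our lower bounds use three cost values, and we do not know whether two suffice. Theorem 3 gives the order of the top exponent but not its constant. Finally, the networks in Theorem 2(b) are not series-parallel, so $S_4$-stability may be cheaper to verify on that class.
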